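\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[authoryear,round,comma]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ass}[Thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\centerline{\large\bf A Short Proof of Tail Adversarial Stability}
\centerline{\large\bf for Regularly Varying Linear Processes}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
Tail adversarial stability is a dependence condition under which tail statistics of a time series obey limit theorems. Bai and Zhang verified it for regularly varying linear processes by estimating the densities of infinite convolutions. We give an elementary proof of their theorem that looks at only three terms of the series and absorbs the others into the threshold. The resulting bound holds at every threshold. It requires no decay of the innovation density, and no summability of the coefficients beyond convergence of the series. The stochastic volatility version of the theorem is also recovered.
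\end{abstract}

\section{Introduction}\label{sec:intro}

Inference on the extremes of a time series requires control of the dependence between exceedances of a high level. This is traditionally supplied by a mixing condition combined with an anti-clustering condition; see \citet{DM} and \citet{KS}. An alternative, in the spirit of the physical dependence measure of \citet{Wu}, is the tail adversarial stability (TAS) of \citet{Z21}. One resamples a single past innovation and asks how likely this is to destroy a present exceedance. Summability conditions on these probabilities yield limit theorems for high quantile regression \citep{Z21} and for sample tail autocorrelations \citep{Z22}.

\citet{BZ} bounded these probabilities for linear processes with regularly varying innovations of index $-\nu$. Their main result, Theorem 3.9 there, gives the bound $c|a_i|^\eta$ at lag $i$, where $a_i$ is the $i$th coefficient, $\eta=1$ if $\nu>1$, and $\eta\in(0,\nu)$ is arbitrary otherwise. Theirs is the only earlier proof we know of. Its core is a power-law bound, uniform in $i$, for the density of the series with its $i$th term removed. That bound comes from an induction over convolutions modeled on \citet{BM}, followed by a passage to the limit. It is then combined with the tail asymptotics of the whole series and, when $\nu\le1$, with estimates of truncated moments.

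The present article shows that the infinite series need not be analyzed at all. If a bound for a sum of three terms holds at \emph{every real} threshold, then it holds for the whole series, because conditioning on the other terms only moves the threshold. For three terms, a union bound does the work (Lemma \ref{Lem:three}). This proves the theorem for all $\nu>0$ at once and under weaker hypotheses (Theorem \ref{Thm:linear}), starting from the definition of regular variation.

The individual devices are familiar. Treating a large value of the resampled term by Potter's bound is taken from \citet{BZ}. Splitting a convolution according to which summand is large is classical; see \citet[Section VIII.8]{Feller} and, for densities, \citet{BGO}. Smoothing an indicator by integrating out a few innovations is standard for empirical processes of moving averages, as in \citet{HH}. Our conditioning step is akin to the fact that the failure rate of a convolution is governed by its strongest component; see \citet{BLS}.

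Section \ref{sec:TAS} recalls the definitions. Section \ref{sec:linear} contains the complete proof of the main theorem. Section \ref{sec:vol} treats the stochastic volatility model, and Section \ref{sec:conclusion} offers closing comments.

\section{Tail Adversarial Stability}\label{sec:TAS}

Consider a stationary process $X_i=g(e_i,e_{i-1},\ldots)$, where $g$ is measurable and the $e_j$ are independent and identically distributed (i.i.d.). For $i\ge0$, form $X_i^*$ from $X_i$ by substituting for $e_0$ a copy $e_0^*$ that is independent of $(e_j)$. Every process whose stability we study has $\pr(X_0>z)>0$ for all $z$. The TAS measure of \citet{Z21} is then
\[
\theta_y(i)=\theta_y^{(X)}(i)=\sup_{z\ge y}\pr(X_i^*\le z\mid X_i>z),\qquad y\in\R.
\]
For $q>0$, the process satisfies the $\mathrm{TAS}_q$ condition if $\sum_{i\ge0}\theta_y(i)^{1/q}<\infty$ for some $y$, and hence for all larger $y$.

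\section{Regularly Varying Linear Processes}\label{sec:linear}

\subsection{Basic Setup}

Take $e_j=\epsilon_j$ to be real i.i.d.\ innovations, and for real coefficients $(a_j)$ let
\begin{equation}\label{eq:linear}
X_i=\sum_{j=0}^\infty a_j\epsilon_{i-j}.
\end{equation}
Write $x_+$ and $x_-$ for the positive and negative parts of $x$, and define on the whole line
\[
H(t)=\pr(|\epsilon_0|>t),\qquad t\in\R.
\]
We use the following conditions.
\begin{itemize}
\item[(A1)] $\epsilon_0$ is balanced regularly varying with index $-\nu<0$ and balance parameter $p\in[0,1]$. That is, $H>0$ and, as $t\to\infty$,
\[
\frac{H(\lambda t)}{H(t)}\to\lambda^{-\nu}\ \text{ for each }\lambda>0,\qquad \frac{\pr(\epsilon_0>t)}{H(t)}\to p.
\]
\item[(A2)] $\epsilon_0$ has a bounded density.
\item[(A3)] The series \eqref{eq:linear} converges almost surely, and at least two coefficients are nonzero.
\item[(A4)] For some $k\ge0$ we have $\gamma:=p(a_k)_+^\nu+(1-p)(a_k)_-^\nu>0$.
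\end{itemize}
Convergence of the series forces $a_j\to0$, so the coefficients are bounded.

\begin{Rem}\label{Rem:compare}
Theorem 3.9 of \citet{BZ} assumes (A1) and (A4), the latter in the form $\sum_j\{p(a_j)_+^\nu+(1-p)(a_j)_-^\nu\}\ne0$. It also assumes that infinitely many coefficients are nonzero, that the density of $\epsilon_0$ is at most $c_\delta\min(1,|x|^{-\nu-1+\delta})$ for each $\delta\in(0,\nu+1)$, and that
\begin{equation}\label{eq:BZsum}
\sum_{j\ge0}|a_j|^{\nu/(\nu+2)-\varepsilon}<\infty\quad\text{for some }\varepsilon>0.
\end{equation}
These hypotheses imply (A2) and (A3). Indeed, for $r=\nu/(\nu+2)<\min(1,\nu)$, Lemma \ref{Lem:Potter} below gives $\E\sum_j|a_j\epsilon_{-j}|^r<\infty$, so \eqref{eq:linear} converges absolutely almost surely.
\end{Rem}

\subsection{Preparations}

The letter $c$ stands for positive constants, not necessarily equal, that never depend on the lag or the threshold. The first lemma is a case of Potter's bound \citep[Theorem 1.5.6]{BGT}. We prove it for completeness.

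\begin{Lem}\label{Lem:Potter}
Assume (A1), and fix $\eta\in(0,\nu)$ and $b>0$. Then $\E|\epsilon_0|^\eta<\infty$, and
\[
\pr(|a\epsilon_0|>t)\le c|a|^\eta H(t)\qquad\text{for all }|a|\le b,\ t\ge1.
\]
\end{Lem}

\begin{proof}
Choose an integer $m\ge0$ with $H(2t)\le2^{-\eta}H(t)$ for $t\ge2^m$. Since $H$ is nonincreasing, $H(2^nt)\le2^{(m-n)\eta}H(t)$ for all integers $n\ge0$ and all $t\ge1$. For $0<|a|\le1$, apply this with $2^n\le1/|a|<2^{n+1}$. For $1<|a|\le b$, use that $H(t/b)/H(t)$ is bounded. Finally, the inequality with $t=1$ and an exponent $\eta'\in(\eta,\nu)$ gives $H(x)=O(x^{-\eta'})$, so the moment is finite.
\end{proof}

The second lemma is the key step.

\begin{Lem}\label{Lem:three}
Let $U,V,\xi,\xi^*$ be independent, and let $U$ and $V$ have densities bounded by $M$. Put
\[
E_t=\{U+V+\xi^*\le t<U+V+\xi\},\qquad \rho=\E\min(1,M|\xi-\xi^*|).
\]
Then for every $t\in\R$ we have $\pr(E_t)\le\rho$ and
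\[
\pr(E_t)\le\rho\,\pr(U>t/3)+\rho\,\pr(V>t/3)+\pr(\xi>t/3).
\]
\end{Lem}

\begin{proof}
Given $(U,\xi,\xi^*)$, the event $E_t$ confines $V$ to an interval of length at most $|\xi-\xi^*|$. Hence $\pr(E_t\mid U)\le\rho$, which gives the first claim. By symmetry, $\pr(E_t\mid V)\le\rho$. The second claim follows because on $E_t$ at least one of $U,V,\xi$ exceeds $t/3$.
\end{proof}

\subsection{Verification of TAS Condition}

By Remark \ref{Rem:compare}, the next statement contains Theorem 3.9 of \citet{BZ}.

\begin{Thm}\label{Thm:linear}
Assume (A1)--(A4). Let $\eta=1$ if $\nu>1$, and fix any $\eta\in(0,\nu)$ if $\nu\le1$. Then there is a constant $c$ such that
\[
\theta_y(i)\le c|a_i|^\eta\qquad\text{for all }y\in\R,\ i\ge0.
\]
\end{Thm}

\begin{proof}
Fix $k$ as in (A4), and fix $l\ne k$ with $a_l\ne0$. The two lags $i=k,l$ are covered by $\theta_y(i)\le1$. For any other lag, put
\[
U=a_k\epsilon_{i-k},\qquad V=a_l\epsilon_{i-l},\qquad \xi=a_i\epsilon_0,\qquad \xi^*=a_i\epsilon_0^*.
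\]
We claim that for all $t\in\R$,
\begin{align}
\pr(U+V+\xi^*\le t<U+V+\xi)&\le c|a_i|^\eta H(t),\label{eq:upper}\\
\pr(U+V+\xi>t)&\ge cH(t).\label{eq:lower}
\end{align}

To prove \eqref{eq:upper}, use Lemma \ref{Lem:three}, where $M$ does not depend on $i$. Since $\min(1,x)\le x^\eta$ for $x\ge0$ and $\E|\epsilon_0|^\eta<\infty$, we have $\rho\le c|a_i|^\eta$. If $t<1$, then $\pr(E_t)\le\rho\le\rho H(t)/H(1)$. If $t\ge1$, then Lemma \ref{Lem:Potter} with $b=3\sup_j|a_j|$ bounds each of the three terms in Lemma \ref{Lem:three} by $c|a_i|^\eta H(t)$.

To prove \eqref{eq:lower}, choose $K>0$ with $\pr(V+\xi\ge-K)\ge1/2$. As the coefficients are bounded, one $K$ serves for all $i$. By independence,
\[
\pr(U+V+\xi>t)\ge\tfrac12\,\pr(U>t+K).
\]
By (A1) and (A4), $\pr(U>2t)/H(t)\to2^{-\nu}\gamma>0$, so \eqref{eq:lower} holds beyond some $t_0\ge K$ that does not depend on $i$. For $t\le t_0$ it holds because $\pr(U>t+K)\ge\pr(U>t_0+K)>0$ and $H\le1$.

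Now let $W=\sum_{j\notin\{i,k,l\}}a_j\epsilon_{i-j}$. It is independent of $(U,V,\xi,\xi^*)$, and
\[
X_i=U+V+\xi+W,\qquad X_i^*=U+V+\xi^*+W.
\]
Condition on $W$, and apply \eqref{eq:upper} and then \eqref{eq:lower} at $t=z-W$. For every $z\in\R$ this gives
\[
\pr(X_i^*\le z<X_i)\le c|a_i|^\eta\,\E H(z-W)\le c|a_i|^\eta\,\pr(X_i>z).
\]
Dividing by $\pr(X_i>z)\ge c\,\E H(z-W)>0$ completes the proof.
\end{proof}

Summing over the lags gives a criterion for $\mathrm{TAS}_q$, which is exact when $\nu>1$.

\begin{Cor}\label{Cor:TAS}
Assume (A1)--(A4), and let $q>0$. If $\nu>1$, then $\mathrm{TAS}_q$ holds if and only if $\sum_i|a_i|^{1/q}<\infty$. If $\nu\le1$, then $\mathrm{TAS}_q$ holds whenever $\sum_i|a_i|^{\eta/q}<\infty$ for some $\eta\in(0,\nu)$.
\end{Cor}

\begin{proof}
Only necessity remains to be shown. Fix $y$, and choose $L>2$ so that $\pr(X_0\in J)>0$ for $J=(y+1,y+L-1)$. Since $a_i\to0$, the variables $Y_i=X_i-a_i\epsilon_0$ converge in law to $X_0$, so $\liminf_i\pr(Y_i\in J)>0$. Let $G_i=\{|a_i\epsilon_0|\le1,\ |a_i\epsilon_0^*|\le1\}$. On $G_i\cap\{Y_i\in J\}$, both $X_i$ and $X_i^*$ lie in $[y,y+L]$. By Fubini's theorem, independence, and the exchangeability of $\epsilon_0$ and $\epsilon_0^*$,
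\[
L\,\theta_y(i)\ge\int_y^{y+L}\pr(X_i^*\le z<X_i)\,dz\ge|a_i|\,\pr(Y_i\in J)\,\E[(\epsilon_0-\epsilon_0^*)_+1_{G_i}].
\]
The last expectation tends to $\E(\epsilon_0-\epsilon_0^*)_+>0$. So for all large $i$, $\theta_y(i)$ is at least a positive multiple of $|a_i|$, with the multiple depending on $y$ but not on $i$.
\end{proof}

\begin{Rem}
\citet[Remark 3.11]{BZ} conjectured that their sufficient conditions for symmetric stable innovations remain essentially valid for a large class of regularly varying innovations. Corollary \ref{Cor:TAS} confirms this. The exponents agree when $\nu\ge1$ and differ by an arbitrarily small amount when $\nu<1$. The other half of their conjecture concerns their density estimate, which we neither use nor address.
\end{Rem}

\section{A Stochastic Volatility Extension}\label{sec:vol}

\subsection{Model Setup}

\citet[Theorem 4.3]{BZ} also treat $R_i=S_iX_i$, where the $S_i$ are i.i.d.\ and independent of $(\epsilon_j)$. Here $e_i=(S_i,\epsilon_i)$, and we write $S=S_0$.

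Because Theorem \ref{Thm:linear} holds at every threshold, much of this model is already covered. Suppose that its hypotheses hold for both $X$ and $-X$, or that they hold for $X$ and $S\ge0$. Conditioning on $S_i$ then gives $\theta_y^{(R)}(i)\le c|a_i|^\eta$ for $y>0$ and $i\ge1$, for any law of $S$ with $\pr(S\ne0)>0$.

To reach all the cases of \citet{BZ}, we drop (A4), keep (A1)--(A3), and assume the following consequence of \eqref{eq:BZsum}:
\begin{equation}\label{eq:sum}
\sum_{j\ge0}|a_j|^r<\infty\quad\text{for some }0<r<\min(1,\nu).
\end{equation}
In this section only, we quote two classical results, both also used by \citet{BZ}. First, under (A1) and \eqref{eq:sum}, as $t\to\infty$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\pr(X_0>t)/H(t)&\to A_1:=\textstyle\sum_j\{p(a_j)_+^\nu+(1-p)(a_j)_-^\nu\},\\
\pr(X_0<-t)/H(t)&\to A_2:=\textstyle\sum_j\{p(a_j)_-^\nu+(1-p)(a_j)_+^\nu\};
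\end{aligned}
\end{equation}
see \citet[Corollary 4.2.12]{Sam}. The second is Breiman's lemma \citep[Lemma 1.4.3]{KS}. If $Z_1,Z_2\ge0$ are independent, the tail of $Z_1$ is regularly varying with index $-\alpha<0$, and $\E Z_2^{\alpha'}<\infty$ for some $\alpha'>\alpha$, then $\pr(Z_1Z_2>t)/\pr(Z_1>t)\to\E Z_2^\alpha$.

The next assumption is equivalent to Assumption 4.1 of \citet{BZ}.

\begin{Ass}\label{Ass:S}
One of the following holds.
\begin{itemize}
\item[(I)] $\E|S|^\beta<\infty$ for some $\beta>\nu$, and $\pr(A_1S_++A_2S_->0)>0$.
\item[(II)] $S$ satisfies (A1) with an index $-\beta\in(-\nu,0)$ and balance parameter $p_S$, and $p_S\pr(X_0>0)+(1-p_S)\pr(X_0<0)>0$.
\item[(III)] $S$ satisfies (A1) with index $-\nu$ and balance parameter $p_S$, and $p_SA_1+(1-p_S)A_2>0$.
\end{itemize}
\end{Ass}

\subsection{Verification of TAS Condition}

\begin{Thm}\label{Thm:vol}
Assume (A1)--(A3), \eqref{eq:sum} and Assumption \ref{Ass:S}, and let $\eta$ be as in Theorem \ref{Thm:linear}. Then there are $c,y_0>0$ such that $\theta_y^{(R)}(i)\le c|a_i|^\eta$ for all $y\ge y_0$ and $i\ge1$. If $a_0\ne0$, the bound also holds for $i=0$.
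\end{Thm}

\begin{proof}
Fix distinct $k,l$ with $a_ka_l\ne0$. The bound is trivial at any fixed lag with a nonzero coefficient, so let $i\notin\{0,k,l\}$ and define $W$ as before. The proof of \eqref{eq:upper} did not use (A4), so it applies to both $X$ and $-X$. For either sign and all $t>0$,
\[
\pr(\pm X_i^*\le t<\pm X_i)\le c|a_i|^\eta\,\E H(t-|W|)\le c|a_i|^\eta H(t).
\]
For the second inequality, note that $\E H(t-|W|)\le\pr(|\epsilon_1|+\sum_{j\ge0}|a_j\epsilon_{-j}|>t)$, and apply \eqref{eq:tails} to this series in the innovations $|\epsilon_j|$. Since $R_i^*=S_iX_i^*$, conditioning on $S_i$ yields
\[
\pr(R_i^*\le z<R_i)\le c|a_i|^\eta\,\pr(|S\epsilon_0|>z),\qquad z>0.
\]

It remains to show that $\pr(R_0>z)\ge c\,\pr(|S\epsilon_0|>z)$ for large $z$. Put $S'=S_+1_{\{A_1>0\}}+S_-1_{\{A_2>0\}}$. If $A_1>0$, then \eqref{eq:tails} gives $\pr(X_0>t)\ge cH(t)$ for all $t>0$. The same holds for $-X_0$ if $A_2>0$. Conditioning on $S$, we get
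\begin{equation}\label{eq:Rlower}
\pr(R_0>z)\ge c\,\pr(S'|\epsilon_0|>z),\qquad z>0.
\end{equation}

\noindent\emph{Case (I).} Choose $s>0$ with $\pr(S'>s)>0$. By \eqref{eq:Rlower}, $\pr(R_0>z)\ge cH(z/s)\ge cH(z)$. Now apply Breiman's lemma with $Z_1=|\epsilon_0|$ and $Z_2=|S|$.

\noindent\emph{Case (II).} Changing the signs of both $S$ and $X$ if necessary, we have $p_S>0$ and $\pr(X_0>x)>0$ for some $x>0$. Then $\pr(R_0>z)\ge\pr(X_0>x)\pr(S>z/x)\ge c\,\pr(|S|>z)$. Now apply Breiman's lemma with $Z_1=|S|$ and $Z_2=|\epsilon_0|$.

\noindent\emph{Case (III).} The ratio $\pr(S'>t)/\pr(|S|>t)$ has a positive limit. As both tails are monotone, it is bounded away from zero on $t>0$. Condition on $\epsilon_0$ in \eqref{eq:Rlower}.
\end{proof}

\begin{Rem}
The proviso at lag zero has no effect on $\mathrm{TAS}_q$. It is implicit in \citet{BZ}, whose proof takes all coefficients to be nonzero. It cannot be removed: if $a_0=0$ and $S$ is a symmetric random sign, then $\theta_y^{(R)}(0)=1/2$ for all $y>0$.
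\end{Rem}

\section{Conclusion}\label{sec:conclusion}

A bound on the TAS measure that is valid at all thresholds survives the addition of an independent summand. For a regularly varying linear process it is therefore enough to examine the resampled term together with two fixed terms. Each of these two smooths the threshold crossing when the other is large, and one of them supplies the heavy right tail. This replaces the density estimate for infinite convolutions in \citet{BZ}, and removes the decay and summability hypotheses which that estimate required.

\end{document}
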